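# The Exact Limits of Boosting with Multiple Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best loss that a boosting-type algorithm can guarantee over mixtures of source domains, with or without a domain classifier. Suppose that some $n$ of $N$ base predictors have a given joint law with the source and the label, and that the sample has size $m$. Consider side information given which each of the $n$ predictors, taken alone, carries at most $(\ln N)/m$ nats about the source and the label. The optimal loss is the largest Bayes error that such side information can leave.

Our algorithm, PROFILEBOOST, asymptotically attains this value without knowing the law. We prove that no algorithm scanning the base predictors with $N^{o(1)}$ passes and memory does better. A second algorithm handles VC classes, uses only a weighted error minimizer, and loses a squared logarithm. The formula gives exact constants for weak-to-strong learning, for one source and for many.

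## 1 Motivation

Boosting builds an accurate predictor by repeatedly searching a class of base predictors (Freund and Schapire, 1997). Cortes, Mohri, Storcheus, and Suresh (2021) asked how to do this when the data come from several sources and the target is an unknown mixture of them. They showed that convex combinations can fail. They proposed ensembles weighted by a domain classifier $\mathsf Q$, together with an algorithm, MULTIBOOST, and margin bounds. Their analysis does not determine what loss is achievable, whether their ensembles and objective are the right ones, or what remains possible without $\mathsf Q$.

For a single source, optimal rates have been found one assumption at a time, up to constants or logarithms (Larsen and Ritzert, 2022; da Cunha, Høgsgaard, and Paudice, 2026). Appendix A discusses previous work further. We give one formula that covers every assumption on the joint behavior of a fixed number of base predictors. It includes weak learning, margin conditions, label noise, gated ensembles and multi-class labels. To our knowledge it is new even for one source.

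First, which loss is achievable? Section 2 defines a finite-dimensional quantity $\mathsf R$. Section 4 proves that it is attainable and cannot be improved by any algorithm that examines base predictors one at a time with limited memory and passes.

Second, which objective and which ensembles attain it? The objective comes from the dual of the program defining $\mathsf R$. For binary labels, each round of our algorithm computes one score per source. It takes their $\mathsf Q$-weighted average when $\mathsf Q$ is known, and their maximum otherwise (Section 3).

Third, does an ordinary base learner suffice? Section 5 shows that it does, up to a squared logarithm, for any class of finite VC dimension.

Finally, Section 6 evaluates the formula. With $p$ equally sampled sources and a small edge $\gamma$, the optimal loss is about $p\ln N/(4\gamma^2m)$ when $\mathsf Q$ is known. It is $1/2$ without $\mathsf Q$. If $\mathsf Q$ is replaced by weak discrimination between pairs of sources, it is about $p^2\ln N/(4\gamma^2m)$.

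## 2 Learning scenario

Let $\mathcal X$ be countable and $\mathcal Y$ finite. The sources are distributions $\mathcal D_1,\dots,\mathcal D_p$ over $\mathcal X\times\mathcal Y$. The learner receives $m$ independent examples. Each is generated by drawing $k$ from a known distribution $\nu>0$ on $[p]$, then drawing $(x,y)\sim\mathcal D_k$. The learner sees $x$ and $z=(k,y)$. At test time it sees only $x$.

A predictor $f$ maps $x$ to a distribution over labels, and $\mathcal L(\mathcal D,f)$ is its probability of error. Predicting the most likely label instead at most doubles this loss. For a closed convex set $\Lambda$ of mixture weights, the *agnostic loss* (Mohri, Sivek, and Suresh, 2019) is

$$\mathcal L(\mathcal D_\Lambda,f)=\max_{\lambda\in\Lambda}\mathcal L(\mathcal D_\lambda,f),\qquad \mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k .$$

We study two settings. *Without $\mathsf Q$*, the learner has no further information and the sources are arbitrary. *With $\mathsf Q$*, it knows the posterior $\mathsf Q(k|x)$ under the training distribution, and the sources share the conditional law of $y$ given $x$.

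**Scanning algorithms.** The base class $\mathcal H$ is a list of functions $\mathcal X\to\{-1,+1\}$. A *scanning algorithm* makes $T$ passes through the list. It sees one base predictor at a time and carries at most $M$ bits from one to the next. It has unlimited computation and free access to the sample, the test point, its random coins, and $\mathsf Q$ when available. Its *budget* is $TM$.

AdaBoost and MULTIBOOST are scanning algorithms. So are greedy trees, boosted trees and random forests, with $\mathcal H$ the set of splits. Selecting $T$ base predictors takes budget $O(T^2m)$, since only their values on the sample and the test point need to be kept.

**Profiles and masks.** Fix $n\ge1$ and let $\Omega=[p]\times\mathcal Y\times\{-1,+1\}^n$. The *profile* $P_h$ of a tuple $h\in\mathcal H^n$ is the law of $(z,b)$ for a training example, where $b=h(x)=(h_1(x),\dots,h_n(x))$. It determines the loss on every source of every function of these $n$ predictors.

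Let $(z,b)\sim P$. A finite random variable $c$, jointly distributed with $(z,b)$, is a *$\kappa$-mask* if

$$I(b_i;z\mid c)\le\kappa\qquad\text{for all }i\in[n].$$

Logarithms are natural. Masks exist, since $c=z$ is one. With $\omega_k=\lambda_k/\nu_k$, define

$$\mathsf R_\lambda(P,\kappa)=\max_{\kappa\text{-masks }c}\ \min_g\ \mathbb E\big[\omega_k\,\mathbb I(g\ne y)\big],\qquad \mathsf R(P,\kappa)=\max_{\lambda\in\Lambda}\mathsf R_\lambda(P,\kappa).\tag{1}$$

Here $g$ is a function of $c$ without $\mathsf Q$, and a function of $(c,k)$ with $\mathsf Q$.

To treat both settings together, we introduce an action set $\mathcal A$ and a cost $e$. Without $\mathsf Q$, let $\mathcal A=\mathcal Y$ and $e(a,z)=\omega_k\mathbb I(a\ne y)$. With $\mathsf Q$, let $\mathcal A=\mathcal Y^p$ and $e(a,z)=\omega_k\mathbb I(a_k\ne y)$. We extend $e$ linearly to mixed actions.

A *certificate* for $\lambda$ is a function $\ell\colon\Omega\to\mathbb R$ and a vector $w\in(0,\infty)^n$ such that

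$$\min_{a\in\mathcal A}\mathbb E_\pi[e(a,z)]\le\mathbb E_\pi[\ell]+\sum_{i=1}^n w_i\,I_\pi(b_i;z)\qquad\text{for every law }\pi\text{ on }\Omega.\tag{2}$$

Taking $\pi$ to be a point mass shows that $\ell\ge0$.

**Proposition 1.** *The maximum defining $\mathsf R_\lambda$ is attained, and*

$$\mathsf R_\lambda(P,\kappa)=\inf_{\text{certificates }(\ell,w)}\big\{\mathbb E_P[\ell]+\kappa\|w\|_1\big\}.$$

*For any $\lambda$, $\kappa$ and $\epsilon>0$, one finite set of certificates attains this infimum within $\epsilon$ for all $P$.*

The proof is in Appendix B. The function $\ell$ will serve as our objective, and $w_i$ is the price of learning the $i$th base predictor.

## 3 Algorithm

Fix $\lambda$ and a certificate $(\ell,w)$. Let $v=(v_1,\dots,v_n)$ be positive distributions on $\{-1,+1\}$. Define

$$\psi_z(v)=\min_\mu\Big\{\mathbb E_{b\sim\mu}[\ell(z,b)]+\sum_{i=1}^n w_i\,\mathrm{KL}(\mu_i\|v_i)\Big\},\tag{3}$$

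where $\mu$ ranges over laws on $\{-1,+1\}^n$ and $\mu_i$ is its $i$th marginal. This is a convex program whose size does not depend on $\mathcal H$.

**Lemma 1.** *For every $v$, the following hold.*

1. *There is a mixed action $\mathrm{DECODE}(v)$ with $e(\mathrm{DECODE}(v),z)\le\psi_z(v)$ for all $z$.*
2. *A minimizer $\mu$ of (3) has positive marginals, and for all $b$,*

$$\psi_z(v)\le\ell(z,b)+\sum_{i=1}^n w_i\ln\frac{\mu_i(b_i)}{v_i(b_i)}.$$

The proof is in Appendix C.

**Description.** The algorithm keeps $n$ separate weightings $W_1,\dots,W_n$ of $\mathcal H$. On input $x$, the routine $\mathrm{SCAN}(W,x)$ returns the weighted vote $v_i$ of each. To keep the memory finite, let $\zeta=1/(m(|\mathcal H|+2))$, let $\lceil\cdot\rceil_\zeta$ round up to a multiple of $\zeta$, and set

$$v_i(\sigma)=\frac{A_i(\sigma)}{A_i(+1)+A_i(-1)},\qquad A_i(\sigma)=\zeta+\sum_{h\in\mathcal H:\,h(x)=\sigma}\lceil W_i(h)\rceil_\zeta .$$

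```
PROFILEBOOST(S, ℓ, w)
1  W¹_i(h) ← 1/|H|   for all i ∈ [n], h ∈ H
2  for t ← 1 to m do
3      v ← SCAN(Wᵗ, x_t)
4      μ ← a minimizer of (3) for z_t and v
5      Wᵗ⁺¹_i(h) ← Wᵗ_i(h) · μ_i(h(x_t)) / v_i(h(x_t))   for all i, h
6  return  a : x ↦ (1/m) Σ_t DECODE(SCAN(Wᵗ, x))
```

**Figure 1:** PROFILEBOOST for one mixture and one certificate.

The weights are recomputed during each pass from the past votes. The algorithm therefore uses $m+1$ passes and $O(nm\ln(m|\mathcal H|))$ bits.

**Form of the ensemble.** Without $\mathsf Q$, the predictor is $f=a$. With $\mathsf Q$, it is

$$f(x)=\sum_kq_k(x)a_k(x),\qquad q_k(x)=\frac{\omega_k\mathsf Q(k|x)}{\sum_l\omega_l\mathsf Q(l|x)},$$

defined arbitrarily where the denominator vanishes. In both settings,

$$\mathcal L(\mathcal D_\lambda,f)=\mathbb E[e(a(x),z)].\tag{4}$$

With $\mathsf Q$, this follows from $\mathcal D_\lambda(x)q_k(x)=\lambda_k\mathcal D_k(x)$ and the shared conditional law, as in Mansour, Mohri, and Rostamizadeh (2008).

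For binary labels, decoding is explicit. Let $s_k=(1-\psi_{(k,+1)}(v)/\omega_k)_+$, with $s_k=0$ if $\omega_k=0$. The smallest probability of predicting $+1$ that satisfies Lemma 1 gives

$$\max_k s_k\quad\text{without }\mathsf Q,\qquad\qquad\sum_kq_k(x)\,s_k\quad\text{with }\mathsf Q.$$

Thus $\mathsf Q$-weighting is an optimal way to combine sources, when it is applied to nonlinear scores of convex ensembles. Without $\mathsf Q$, a maximum takes its place.

## 4 Theoretical analysis

We start with a guarantee that holds at every sample size.

**Lemma 2.** *For every $h\in\mathcal H^n$, the predictor of PROFILEBOOST satisfies*

$$\mathbb E[\mathcal L(\mathcal D_\lambda,f)]\le\mathbb E_{P_h}[\ell]+\|w\|_1\frac{\ln(2|\mathcal H|)}{m}.$$

*For fixed $h$, the same bound holds for $\mathcal L(\mathcal D_\lambda,f)$ with probability $1-\delta$, up to $O(\sqrt{\ln(1/\delta)/m})$. The constant depends only on $\ell$ and $\nu$.*

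*Proof.* In round $t$, the predictors with $h(x_t)=\sigma$ have total weight at most $A_i(\sigma)$. Hence

$$\|W_i^{t+1}\|_1\le\sum_\sigma\frac{\mu_i(\sigma)}{v_i(\sigma)}A_i(\sigma)=A_i(+1)+A_i(-1)\le\|W_i^t\|_1+\frac1m .$$

So all weights stay at most $2$. Let $a_t(x)=\mathrm{DECODE}(\mathrm{SCAN}(W^t,x))$ and

$$X_t=e(a_t(x_t),z_t)-\ell(z_t,h(x_t)).$$

The two parts of Lemma 1 give

$$\sum_{t=1}^m X_t\le\sum_iw_i\ln\frac{W_i^{m+1}(h_i)}{W_i^1(h_i)}\le\|w\|_1\ln(2|\mathcal H|).$$

By (4), the conditional means of the $X_t$ given the past average to $\mathcal L(\mathcal D_\lambda,f)-\mathbb E_{P_h}[\ell]$. Taking expectations proves the first claim. Azuma's inequality proves the second. ∎

The next two theorems are our main result. They hold in both settings. The parameters $p,\mathcal Y,n,\nu,\Lambda$, the rate $\kappa>0$ and the accuracy $\epsilon\in(0,1)$ are fixed as $m$ grows.

**Theorem 1.** *There is a scanning algorithm with budget polynomial in $m$ such that, for all sufficiently large $m$, all classes with $|\mathcal H|\le e^{\kappa m}$, and all sources,*

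$$\mathbb E[\mathcal L(\mathcal D_\Lambda,f)]\le\min_{h\in\mathcal H^n}\mathsf R(P_h,\kappa)+\epsilon .$$

**Theorem 2.** *Let $P$ be any law on $\Omega$ with source marginal $\nu$. For all sufficiently large $m$ there is a finite $\mathcal X$ with the following property. For every scanning algorithm with budget at most $e^{\epsilon\kappa m/4}$, there are sources, a class with $|\mathcal H|\le e^{\kappa m}$, and a tuple $h\in\mathcal H^n$ with $P_h=P$, such that*

$$\mathbb E[\mathcal L(\mathcal D_\Lambda,f)]\ge\mathsf R(P,\kappa)-\epsilon .$$

The proofs are in Appendices D and E. The algorithm of Theorem 1 runs PROFILEBOOST for finitely many mixtures and certificates and combines the results on held-out data. It is told nothing about the profile. So, for any set $\mathcal P$ of profiles, the same algorithm is optimal under the assumption that some tuple has its profile in $\mathcal P$. The optimal limiting loss is $\sup_{P\in\mathcal P}\mathsf R(P,\kappa)$.

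Theorem 2 needs no complexity assumption. It does need the restriction to scanning algorithms: Corollary 2 below gives a profile on which exhaustive search over tuples does far better.

## 5 Bagged PROFILEBOOST algorithm

PROFILEBOOST sums over the base class. We now allow $\mathcal H$ to be infinite and access it only through a deterministic *weighted error minimizer*. Given points $x_j$ and real numbers $\theta_j$, this oracle returns an $h\in\mathcal H$ minimizing $\sum_j\theta_jh(x_j)$.

Let $\check\ell_z(u)=\min\{\mathbb E_\mu[\ell(z,b)]:\mathbb E_\mu[b]=u\}$ be the convex envelope of $\ell(z,\cdot)$ on $[-1,1]^n$. It is a maximum of finitely many affine functions.

The routine BOOST runs for $m$ rounds on a set of examples. Each example uses Hedge (Freund and Schapire, 1997) to maximize over its affine functions. In each round, BOOST picks the tuple in $\mathcal H^n$ that minimizes the sum of the current Hedge mixtures. This takes $n$ oracle calls, since the sum separates over coordinates. At the end, it returns one of the $m$ tuples uniformly at random.

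```
BAGPROFILEBOOST(S, ℓ, w, κ)
1  K ← ⌈1/κ⌉
2  for each index t in the second half of S do
3      repeat K times, independently:
4          keep each of the first t − 1 examples with probability 1/2
5          run BOOST on them and store the returned tuple
6      v_i(σ; x) ← (1 + number of these K tuples with h_i(x) = σ) / (K + 2)
7      a_t(x) ← DECODE(v(·; x))
8  return the average of the a_t
```

**Figure 2:** BAGPROFILEBOOST. The first $t-1$ examples are sorted in a fixed order before line 4.

**Theorem 3.** *Let $\kappa\le1$ and $\kappa'=100\,\kappa\ln^2(e/\kappa)$. There is an algorithm making $O(m^2)$ oracle calls such that, for all sufficiently large $m$, all classes of VC dimension at most $\kappa m$, and all sources,*

$$\mathbb E[\mathcal L(\mathcal D_\Lambda,f)]\le\inf_{h\in\mathcal H^n}\mathsf R(P_h,\kappa')+\epsilon .$$

The proof is in Appendix F. A class of size $2^{\kappa m}$ has VC dimension at most $\kappa m$, so Theorem 2 gives the lower bound $\mathsf R(P,\kappa\ln2)$ here. By Proposition 1 and $\ell\ge0$, we have $\mathsf R(P,C\kappa)\le C\,\mathsf R(P,\kappa)$ for $C\ge1$. The two bounds thus differ by a factor $O(\ln^2(e/\kappa))$, uniformly over all profiles.

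## 6 Applications

Let $\mathcal Y=\{-1,+1\}$. The proofs for this section are in Appendix G.

**Weak learning.** A set of examples has *edge* $\gamma\in(0,\frac12]$ if every distribution on it admits a base predictor with error at most $\frac12-\gamma$. We consider two assumptions.

- **(A)** The support of each source has edge $\gamma$. This is the population form of the assumption of Cortes et al. (2021).
- **(B)** For all $k$ and $l$, the positive examples of source $k$ together with the negative examples of source $l$ have edge $\gamma$.

For $k=l$, (B) is (A). For $k\ne l$, it asks for weak discrimination between two sources on oppositely labeled examples. Write $\mathsf d(\gamma)=\mathrm{KL}(\frac12+\gamma\,\|\,\frac12)=2\gamma^2+O(\gamma^4)$.

**Corollary 1.** *Let $\nu$ be uniform, $\Lambda$ the full simplex, and $|\mathcal H|\le e^{\kappa m}$. Over scanning algorithms with budget $e^{o(m)}$, the infimum of the limiting worst-case expected agnostic loss is:*

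| Assumption | Setting | Optimal loss |
|---|---|---|
| (A) | with $\mathsf Q$ | $\min\{\frac12,\ \frac{p\kappa}{2\mathsf d(\gamma)}\}$ |
| (A), $p\ge2$ | without $\mathsf Q$ | $\frac12$ |
| (B) | without $\mathsf Q$ | $\min\{\frac12,\ \frac{p^2\kappa}{2\mathsf d(\gamma)}\}$ |

For $p=1$, the optimal error of boosting $N$ base predictors is therefore $\ln N/(2m\,\mathsf d(\gamma))$, as long as this is below $1/2$.

**Gates and margins.** One might hope to learn the gate of an ensemble without tying it to the sources, or to match the best margin loss. Neither is possible.

**Corollary 2.** *In both settings, the following hold for every $\kappa$.*

1. *Some profile on three base predictors has $\mathsf R=\frac12$, although the rule "predict $b_2$ if $b_1=+1$, and $b_3$ otherwise" never errs.*
2. *Let $\rho\in(0,1]$ be rational and $0\le\eta\le\rho/(1+\rho)$. Some profile has $\mathsf R\ge\eta(1+\rho)/(2\rho)$, although on every source the average of its base predictors has margin below $\rho$ with probability only $\eta$.*

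**Noise.** When the gates do follow the sources, noise costs no multiplicative factor. Let $h=(h_{kl})_{k,l\in[p]}$. An example $(x,+1)$ from source $k$ is *covered* if $h_{kl}(x)=+1$ for all $l$. An example $(x,-1)$ from source $l$ is covered if $h_{kl}(x)=-1$ for all $k$.

**Corollary 3.** *If source $k$ is uncovered with probability $\eta_k$, then, without $\mathsf Q$,*

$$\mathsf R_\lambda(P_h,\kappa)\le\sum_k\lambda_k\eta_k+p\sqrt{\frac\kappa2\sum_k\frac{\lambda_k^2}{\nu_k}}.$$

## 7 Conclusion

Formula (1) gives the exact limit of boosting with multiple sources, and its dual gives an objective and ensembles that attain it. The limit is taken with $n$ and $p$ fixed. Program (3) has $2^n$ variables and the number of certificates can be large, so we claim no practical running time for the universal algorithm. We do not know whether a weighted error minimizer alone can attain (1) exactly.

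## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.
- N. Alon, S. Smorodinsky. Extended VC-dimension, and Radon and Tverberg type theorems for unions of convex sets. SODA, 2026.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- S. Ben-David, D. Loker, N. Srebro, K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. ICML, 2012.
- L. Birgé, P. Massart. Minimum contrast estimators on sieves. Bernoulli, 1998.
- M. Bressan et al. Generalized adaptive boosting and the geometry of mistakes. arXiv:2611.12696, 2026.
- C. Cortes, M. Mohri, D. Storcheus, A. T. Suresh. Boosting with multiple sources. NeurIPS, 2021.
- A. da Cunha, M. M. Høgsgaard, A. Paudice. Sample-near-optimal agnostic boosting with improved running time. arXiv:2601.11265, 2026.
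- A. da Cunha, K. G. Larsen, L.-Y. Zou. Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383, 2026.
- Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. COLT, 2018.
- S. Dasgupta, A. Dey, N. Roberts, S. Sabato. Learning from discriminative feature feedback. NeurIPS, 2018.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.
- P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS, 2022.
- H. Harutyunyan, M. Raginsky, G. Ver Steeg, A. Galstyan. Information-theoretic generalization bounds for black-box learning algorithms. NeurIPS, 2021.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration. ICML, 2018.
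- N. Joshi, T. Misiakiewicz, N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. NeurIPS, 2024.
- B. Kulis, P. Bartlett. Implicit online learning. ICML, 2010.
- K. G. Larsen. Bagging is an optimal PAC learner. COLT, 2023.
- K. G. Larsen, M. Ritzert. Optimal weak to strong learning. NeurIPS, 2022.
- T. Lattimore, A. György. Mirror descent and the information ratio. COLT, 2021.
- Y. Mansour, M. Mohri, A. Rostamizadeh. Domain adaptation with multiple sources. NIPS, 2008.
- M. Mohri, G. Sivek, A. T. Suresh. Agnostic federated learning. ICML, 2019.
- P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.
- R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- J. Scarlett, V. Cevher. Near-optimal noisy group testing via separate decoding of items. IEEE JSTSP, 2018.
- T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.
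- V. Vovk. Aggregating strategies. COLT, 1990.

## A Previous work

Larsen and Ritzert (2022) proved that weak-to-strong learning with VC dimension $d$ has optimal error $\Theta(d/(\gamma^2m))$. Their lower bound holds against all algorithms, whereas our exact constant is for scanning algorithms. Da Cunha, Larsen, and Zou (2026) study this problem through the $\gamma$-VC dimension. Bressan et al. (2026) study which guarantees on false positives and false negatives can be boosted.

The constraint defining a $0$-mask is the conditional independence sought by multicalibration and used for omniprediction (Hébert-Johnson et al., 2018; Gopalan et al., 2022). That literature supplies the idea behind attainability when data are unlimited. Our results add the exact dependence on $(\ln N)/m$ and a matching converse for every profile.

Thresholds given by the information in a single coordinate appear in separate decoding for group testing (Scarlett and Cevher, 2018). Related obstructions govern statistical queries for sparse functions (Joshi et al., 2024). These works assume a planted model, while Theorem 1 holds for arbitrary sources and classes.

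Okoroafor (2026) shows that separate oracles for groups and hypotheses do not suffice in multi-group learning, which resembles the first part of Corollary 2. The factor in its second part was established for convex surrogates by Ben-David et al. (2012). Combining pairwise separators by a maximum of minima, at a quadratic cost, is also known (Dasgupta et al., 2018; Alon and Smorodinsky, 2026).

Our proofs use several existing techniques.

- The update in Figure 1 is an implicit entropic step (Vovk, 1990; Kulis and Bartlett, 2010).
- Trading loss against information by duality follows Lattimore and György (2021) and Foster et al. (2021).
- The converse uses rectangles and a direct sum (Bar-Yossef et al., 2004; Dagan and Shamir, 2018).
- Theorem 3 draws on bagging (Larsen, 2023), information bounds for random subsamples (Steinke and Zakynthinou, 2020; Harutyunyan et al., 2021), and the martingale argument of Aden-Ali et al. (2023).

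## B Proof of Proposition 1

For a law $\pi$ on $\Omega$, write $\beta(\pi)=\min_a\mathbb E_\pi[e(a,z)]$ and $J(\pi)=(I_\pi(b_i;z))_{i\le n}$. Both are continuous, so

$$\mathcal K=\operatorname{conv}\{(\pi,J(\pi),\beta(\pi))\}$$

is compact. A finite variable $c$ is the same as a decomposition of $P$ into a mixture of conditional laws. Hence

$$\mathsf R_\lambda(P,\kappa)=\max\{\beta:(P,J,\beta)\in\mathcal K,\ J\le\kappa\mathbf 1\},$$

and the maximum is attained. It equals

$$\max_{(\pi,J,\beta)\in\mathcal K}\ \inf_{\ell,\ w>0}\ \big\{\beta+\langle\ell,P-\pi\rangle+\langle w,\kappa\mathbf 1-J\rangle\big\}.$$

The expression is bi-affine, so Sion's minimax theorem lets us exchange the two operations. This gives $\inf_{\ell,w}\{\mathbb E_P[\ell]+\kappa\|w\|_1+\delta(\ell,w)\}$, where

$$\delta(\ell,w)=\max_\pi\{\beta(\pi)-\mathbb E_\pi[\ell]-\langle w,J(\pi)\rangle\}.$$

The pair $(\ell+\delta(\ell,w),w)$ is always a certificate, and every certificate has $\delta\le0$. This proves the formula.

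As an infimum of affine functions, $\mathsf R_\lambda(\cdot,\kappa)$ is concave and upper semicontinuous. A finite function with these properties on a polytope is continuous there (Rockafellar, 1970, Theorem 10.2). So each $P$ has a certificate that is $\epsilon$-optimal on a neighborhood of $P$. Finitely many such neighborhoods cover the simplex. ∎

## C Proof of Lemma 1

Let $\mu^z$ minimize (3) for $z$. For a distribution $\alpha$ over $z$, put $\pi(z,b)=\alpha(z)\mu^z(b)$. For any $v_i$, we have $I_\pi(b_i;z)\le\mathbb E_\alpha[\mathrm{KL}(\mu_i^z\|v_i)]$. Thus (2) gives

$$\min_a\mathbb E_\alpha[e(a,z)]\le\mathbb E_\alpha[\psi_z(v)].$$

This holds for every $\alpha$, so the minimax theorem gives the first statement.

For the second, move $\mu$ toward the point mass at $b$. The one-sided derivative of the objective in (3) is

$$\ell(z,b)+\sum_iw_i\ln\frac{\mu_i(b_i)}{v_i(b_i)}-\psi_z(v).$$

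It equals $-\infty$ if some $\mu_i(b_i)=0$. By optimality it is nonnegative for every $b$. ∎

## D Proof of Theorem 1

Take a finite $\epsilon$-net of $\Lambda$ in $\ell_1$-distance. For each of its elements, take the finite set of certificates given by Proposition 1. Hold out a constant number of examples, and run PROFILEBOOST on the others with each of these choices. This gives predictors $f_1,\dots,f_r$, where $r$ does not depend on $m$.

Let $h$ minimize $\mathsf R(P_h,\kappa)$, and call the minimum $R$. For large $m$, Lemma 2 shows that with probability $1-\epsilon$, every run has loss at most $\mathbb E_{P_h}[\ell]+\kappa\|w\|_1+\epsilon$ on its own mixture. On this event,

$$\max_{\lambda\in\Lambda}\min_j\mathcal L(\mathcal D_\lambda,f_j)\le R+3\epsilon .$$

The loss is bilinear in the mixture and the predictor. By the minimax theorem, some convex combination of the $f_j$ has agnostic loss at most $R+3\epsilon$.

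Choose the held-out set large enough to estimate all $pr$ losses $\mathcal L(\mathcal D_k,f_j)$ within $\epsilon$, with probability $1-\epsilon$. Return the convex combination with the smallest estimated agnostic loss. Its expected agnostic loss is at most $R+7\epsilon$. The budget is polynomial in $m$, since $\ln|\mathcal H|\le\kappa m$. Rescaling $\epsilon$ finishes the proof. ∎

## E Proof of Theorem 2

Put $\eta=\epsilon/4$ and $N_0=\lfloor e^{\kappa m}/n\rfloor$.

**The mask.** Choose $\lambda$ and $c$ attaining $\mathsf R=\mathsf R(P,\kappa)$. A maximizing $\lambda$ exists because $\mathsf R_\lambda$ is Lipschitz in $\lambda$. In the setting with $\mathsf Q$, replace $c$ by $(c,k)$. By the chain rule this is still a mask, and its value is unchanged.

Next, with probability $3\eta$ and independently, replace $c$ by a new symbol that reveals $z$. Now

$$I(b_i;z\mid c)\le(1-3\eta)\kappa,\qquad\min_g\mathbb E[\omega_k\mathbb I(g(c)\ne y)]\ge\mathsf R-3\eta.\tag{5}$$

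Call $(c,z,b)$ a *type* and let $\bar P$ be its law. Then $\bar P_\lambda=\omega_k\bar P$ is also a probability law.

**A random instance.** Let $\mathcal X=[L]$. Give each point $x$ an independent type $(c(x),z(x),b(x))\sim\bar P$. If some type of positive probability is absent, use instead a fixed assignment containing all of them. The probability of this event tends to zero as $L\to\infty$.

To sample from source $k$, draw a type from $\bar P(\cdot\mid k)$ and return a uniform point of that type, with its label. The tuple $h^*=b(\cdot)$ has profile exactly $P$. The sources have disjoint supports and so share a labeling function. We give $c(\cdot)$ to the algorithm. In the setting with $\mathsf Q$, it determines $\mathsf Q$.

Let $U_i$ be the law of a random function whose values are independent, with the value at $x$ drawn from $\bar P(b_i\mid c(x))$. The list $\mathcal H$ consists of $n$ consecutive segments. To form segment $i$, draw $N_0$ functions independently from $U_i$, and replace a uniformly chosen one by $h_i^*$.

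**Two experiments.** Let $x_0$ be a test point from $\mathcal D_\lambda$, and let $x_1,\dots,x_m$ be the training points. Define an experiment $\mathbb P_1$ as follows. Choose $x_0,\dots,x_m$ uniformly without replacement. Draw the type of $x_0$ from $\bar P_\lambda$ and all other types from $\bar P$, independently. Then build $\mathcal H$ as above.

Let $s_t$ be the type of $x_t$, and $L_s$ the number of points of type $s$. On outcomes where the points are distinct and all types occur, the likelihood ratio of the true experiment to $\mathbb P_1$ is at least

$$\prod_{t=0}^m\frac{(L-t)\bar P(s_t)}{L_{s_t}}.$$

This tends to one in $\mathbb P_1$-probability as $L\to\infty$. We fix $L$ so that the two experiments are within total variation distance $1/m$.

Let $\mathbb P_0$ be the same as $\mathbb P_1$, except that no function is replaced. Under $\mathbb P_0$, the pair $z(x_0)$ is independent of everything the algorithm sees, given $c(x_0)$. By (5), the algorithm errs with probability at least $\mathsf R-3\eta$. It remains to compare $\mathbb P_0$ with $\mathbb P_1$.

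**Likelihood ratios.** Let $\Gamma$ consist of $c(\cdot)$, the points $x_0,\dots,x_m$, their pairs $z(x_t)$, and the coins. It has the same law in both experiments. Given $\Gamma$, the function $h_i^*$ has density

$$\xi_i(h)=\prod_{t=0}^m\frac{\bar P(b_i=h(x_t)\mid c(x_t),z(x_t))}{\bar P(b_i=h(x_t)\mid c(x_t))}$$

with respect to $U_i$. Unconditionally, $\ln\xi_i(h_i^*)$ is one bounded term plus $m$ bounded i.i.d. terms of mean $I(b_i;z\mid c)$. Put $K=e^{(1-2\eta)\kappa m}$. By (5) and the law of large numbers,

$$\mathbb P_1\big(\xi_i(h_i^*)>K\big)\to0.\tag{6}$$

**Transcripts.** Fix $\Gamma$. Let $\tau$ list the memory states at the ends of all segments in all passes. It has at most $nTM$ bits and determines the output. The lists that produce $\tau$ form a product set $E_1\times\dots\times E_n$, with one factor per segment.

Put $u_i=U_i^{N_0}(E_i)$, so that $\mathbb P_0(\tau\mid\Gamma)=\prod_iu_i$. Consider a transcript for which this is positive. Define

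$$r_i(h)=\frac1{N_0}\sum_{j=1}^{N_0}\frac{U_i^{N_0}(E_i\mid\text{entry }j\text{ is }h)}{u_i}.$$

Given $\Gamma$ and $h^*$, the segments are independent under $\mathbb P_1$. Therefore

$$\frac{\mathbb P_1(\tau\mid\Gamma)}{\mathbb P_0(\tau\mid\Gamma)}=\mathbb E\Big[\prod_ir_i(h_i^*)\,\Big|\,\Gamma\Big]\ge1-\sum_i\mathbb E\big[(1-r_i(h_i^*))_+\mid\Gamma\big].\tag{7}$$

The right side involves only the marginal law of each $h_i^*$. This is why dependence among the planted predictors does not help the algorithm.

By Bayes' rule, $r_i$ is the density of a uniformly chosen entry of a list drawn from $U_i^{N_0}(\cdot\mid E_i)$. That conditional law has relative entropy $\ln(1/u_i)$ with respect to $U_i^{N_0}$. Relative entropy with respect to a product measure is superadditive and convex, so

$$\mathbb E_{U_i}[r_i\ln r_i]\le\frac{\ln(1/u_i)}{N_0}.$$

Since $r\ln r-r+1\ge\frac12(1-r)_+^2$, we get $\mathbb E_{U_i}[(1-r_i)_+^2]\le2\ln(1/u_i)/N_0$. Also, $\mathbb E_{U_i}[\xi_i^2\,\mathbb I(\xi_i\le K)]\le K$. By the Cauchy–Schwarz inequality,

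$$\mathbb E\big[(1-r_i(h_i^*))_+\mid\Gamma\big]\le\mathbb P_1\big(\xi_i(h_i^*)>K\mid\Gamma\big)+\sqrt{\frac{2K\ln(1/u_i)}{N_0}}.$$

Under $\mathbb P_0(\cdot\mid\Gamma)$, the mean of $\ln(1/u_i)$ is at most the entropy of $\tau$, hence at most $nTM$. Average (7) over $\tau$ and $\Gamma$, and use Jensen's inequality. The total variation distance between the two laws of $(\Gamma,\tau)$ is at most

$$\sum_i\mathbb P_1\big(\xi_i(h_i^*)>K\big)+n\sqrt{\frac{2KnTM}{N_0}}.$$

The first term vanishes by (6). The second is $O(e^{-\eta\kappa m/2})$, since $TM\le e^{\eta\kappa m}$.

The expected loss on $\mathcal D_\lambda$, averaged over the random instance, is thus at least $\mathsf R-3\eta-o(1)$. For large $m$, some instance has expected agnostic loss at least $\mathsf R-\epsilon$. ∎

## F Proof of Theorem 3

Fix $\lambda$, a certificate and $h\in\mathcal H^n$. We show that, with probability tending to one,

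$$\mathcal L(\mathcal D_\lambda,f)\le\mathbb E_{P_h}[\ell]+\kappa'\|w\|_1+o(1),\tag{8}$$

uniformly over classes and sources. The theorem then follows as in Appendix D, with $\kappa'$ in place of $\kappa$ and a tuple within $\epsilon$ of the infimum.

**The inner routine.** Run BOOST on a set $S'$, and let $u(x)$ be the average of its $m$ tuples at $x$. Hedge has average regret $\epsilon_m=O(m^{-1/2})$. So $\sum_{j\in S'}\check\ell_{z_j}(u(x_j))$ exceeds the average value of the rounds by at most $|S'|\epsilon_m$. In each round the chosen tuple does at least as well as $h$, and every affine piece lies below $\ell$. Hence

$$\sum_{j\in S'}\check\ell_{z_j}(u(x_j))\le\sum_{j\in S'}\big[\ell(z_j,h(x_j))+\epsilon_m\big].\tag{9}$$

**Leaving one example out.** For large $m$, every index $t$ used in Figure 2 satisfies $m/3\le t\le m$. Fix $t$ examples. Select a subset of them by independent fair bits $\sigma_j$, and let $g$ be the tuple that BOOST returns on it. Let $\mu_i^j$ and $\bar v_i^j$ be the laws of $g_i(x_j)$ given $\sigma_j=1$ and $\sigma_j=0$, respectively. Let $u^j=\mathbb E[g(x_j)\mid\sigma_j=1]$.

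Taking expectations in (9) and applying Jensen's inequality gives

$$\sum_{j=1}^t\check\ell_{z_j}(u^j)\le\sum_{j=1}^t\big[\ell(z_j,h(x_j))+\epsilon_m\big].\tag{10}$$

By Sauer's lemma, $g_i$ has at most $(e/\kappa)^{\kappa m}$ restrictions to these points. The bits are independent, so

$$\sum_{j=1}^tI(g_i(x_j);\sigma_j)\le\kappa m\ln(e/\kappa).\tag{11}$$

Write $\mathsf H^2(\mu,v)=\sum_s(\sqrt{\mu(s)}-\sqrt{v(s)})^2$. We use three standard facts:

- The Jensen–Shannon divergence of $\mu$ and $v$ is at least $\frac14\sum_s\frac{(\mu(s)-v(s))^2}{\mu(s)+v(s)}\ge\frac14\mathsf H^2(\mu,v)$.
- $\mathsf H^2(\mu,v)\le\mathrm{KL}(\mu\|v)$.
- If $\mu\le Vv$, then $\mathrm{KL}(\mu\|v)\le(2+\ln V)\,\mathsf H^2(\mu,v)$ (Birgé and Massart, 1998, Lemma 5).

The $j$th term of (11) is the Jensen–Shannon divergence of $\mu_i^j$ and $\bar v_i^j$.

Let $v^j$ be the vote of line 6 at $x_j$, computed from the other $t-1$ examples. Its counts are binomial with parameters $K$ and $\bar v_i^j$. The inequality $\mathbb E[1/(1+\mathrm{Bin}(K,q))]\le1/((K+1)q)$ gives

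$$\mathbb E[\mathrm{KL}(\bar v_i^j\|v_i^j)]\le\ln\mathbb E\sum_s\frac{\bar v_i^j(s)^2}{v_i^j(s)}\le\ln\frac{K+2}{K+1}\le\kappa .$$

Also, $v_i^j\ge1/(K+2)$ and $K+2\le4/\kappa$. By the triangle inequality for $\mathsf H$,

$$\frac1t\sum_j\mathbb E[\mathrm{KL}(\mu_i^j\|v_i^j)]\le\Big(2+\ln\frac4\kappa\Big)\Big(24\kappa\ln\frac e\kappa+2\kappa\Big)\le\kappa'.\tag{12}$$

In (3), take the law that attains $\check\ell_{z_j}(u^j)$. Its marginals are the $\mu_i^j$. By Lemma 1,

$$e(\mathrm{DECODE}(v^j),z_j)\le\check\ell_{z_j}(u^j)+\sum_iw_i\,\mathrm{KL}(\mu_i^j\|v_i^j).\tag{13}$$

**Concentration.** Define $X_t$ as in Lemma 2. Condition on the unordered first $t$ examples, all later examples, and the coins of later iterations. This determines every $X_s$ with $s>t$, while example $t$ is uniform among the first $t$. By (10), (12) and (13), the conditional mean of $X_t$ is at most $\kappa'\|w\|_1+\epsilon_m$.

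Azuma's inequality in reverse time shows that the average of the $X_t$ is at most $\kappa'\|w\|_1+o(1)$, with probability tending to one. Azuma's inequality in forward time, together with (4), shows that the same average is within $o(1)$ of $\mathcal L(\mathcal D_\lambda,f)-\mathbb E_{P_h}[\ell]$. This proves (8). ∎

## G Proofs of the corollaries

We call a value of a mask a *cell*.

### G.1 Proof of Corollary 1

Random guessing has loss $1/2$. For the second row, give source 1 the label $+1$ and all other sources the label $-1$. Let $b=(+1,-1)$ and $c$ be constant. Assumption (A) holds, and $\mathsf R_\lambda=1/2$ for $\lambda=(\frac12,\frac12,0,\dots,0)$. Theorem 2 applies.

For the other rows, let $\mathcal E$ be the set of pairs $(k,k)$ under (A), and the set of all pairs $(k,l)$ under (B). We must show that the optimal loss is $\min\{\frac12,|\mathcal E|\kappa/(2\mathsf d(\gamma))\}$.

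**Upper bound.** Say that a pair $(k,l)$ *concerns* the positive examples of source $k$ and the negative examples of source $l$. By the minimax theorem, each pair in $\mathcal E$ has a distribution over $\mathcal H$ that is correct with probability at least $\frac12+\gamma$ on every example it concerns. Draw a block of $s$ predictors from each of these distributions.

Fix $\gamma'\in(0,\gamma)$. Let $G$ be the event that, in every block concerning the example, at least a fraction $\frac12+\gamma'$ is correct. By Hoeffding's inequality, some choice of the blocks has $\Pr(G^c)\le pe^{-2s(\gamma-\gamma')^2}$. We use the profile of this tuple.

Refine any $\kappa$-mask by the indicator of $G$. Each conditional information is now at most $\tilde\kappa=\kappa+H(\mathbb I_G)$, where $H$ is the entropy. The value of the original mask is at most $p\Pr(G^c)$ plus the total Bayes cost of the refined cells inside $G$.

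Fix such a cell. Let $\alpha_k$ and $\alpha_l'$ be its joint probabilities with $(k,+1)$ and $(l,-1)$. Average its contribution to $I(b_i;z\mid c)$ over the indices $i$ of block $(k,l)$, keeping only these two values of $z$. By convexity of relative entropy, the result is at least $\alpha_k+\alpha_l'$ times the mutual information of a binary channel whose two crossover probabilities are at most $\frac12-\gamma'$.

That channel can be degraded to the symmetric channel with crossover $\frac12-\gamma'$. Put

$$\theta=\frac{\alpha_k-\alpha_l'}{\alpha_k+\alpha_l'},\qquad\phi(t)=\mathsf d(t/2)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}.$$

The symmetric channel has information $\phi(2\gamma')-\phi(2\gamma'\theta)\ge(1-\theta^2)\,\mathsf d(\gamma')$. Summing over cells, with $0/0=0$, gives

$$\sum_{\text{cells inside }G}\frac{\alpha_k\alpha_l'}{\alpha_k+\alpha_l'}\le\frac{\tilde\kappa}{4\mathsf d(\gamma')}.\tag{14}$$

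The Bayes cost of a cell is $\sum_k\omega_k\min(\alpha_k,\alpha_k')$ with $\mathsf Q$. Without $\mathsf Q$, it is $\min(\sum_k\omega_k\alpha_k,\sum_l\omega_l\alpha_l')$. In both cases it is at most

$$\sum_{(k,l)\in\mathcal E}\min(\omega_k\alpha_k,\omega_l\alpha_l')\le\sum_{(k,l)\in\mathcal E}(\omega_k+\omega_l)\frac{\alpha_k\alpha_l'}{\alpha_k+\alpha_l'}.$$

Since $\sum_k\omega_k=p$, the coefficients $\omega_k+\omega_l$ sum to $2|\mathcal E|$. By (14),

$$\mathsf R\le\frac{|\mathcal E|\,\tilde\kappa}{2\mathsf d(\gamma')}+p\Pr(G^c).$$

Apply Theorem 1, then let $s\to\infty$ and $\gamma'\to\gamma$.

**Lower bound.** Take a rational $\gamma''\in[\gamma,\frac12]$ and an $s$ with $s(\frac12+\gamma'')$ an integer. Use one block of $s$ coordinates per pair in $\mathcal E$. Give each pair $(k,l)$ a cell of probability $\alpha=\min\{\kappa/\mathsf d(\gamma''),1/|\mathcal E|\}$, split equally between $(k,+1)$ and $(l,-1)$.

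In this cell, block $(k,l)$ is uniform among the vectors in which exactly a fraction $\frac12+\gamma''$ of the coordinates equals $y$. The other blocks with first index $k$ are identically $+1$. All remaining blocks are identically $-1$. Put the unused probability of each source in a cell of its own, with $y=+1$ and $b=\mathbf 1$.

Every instance with this profile satisfies the assumption, as the uniform vote of each block shows. Each coordinate has conditional information $\alpha\,\mathsf d(\gamma'')\le\kappa$. The Bayes cost for $\lambda=\nu$ is $|\mathcal E|\alpha/2$. Apply Theorem 2 and let $\gamma''\to\gamma$. ∎

### G.2 Proof of Corollary 2

In both constructions, the source is independent of all other variables.

For the first, let $y$ and $b_1$ be independent uniform signs, and put $b_2=b_1y$ and $b_3=-b_1y$. The stated rule returns $y$. Each coordinate is independent of $z$, so the constant mask gives $\mathsf R=1/2$.

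For the second, choose $n$ with $n(1+\rho)/2$ an integer. Take a cell of probability $\alpha=\eta(1+\rho)/\rho$ in which $y$ is uniform. With probability $1/(1+\rho)$, draw $yb$ uniformly among the sign vectors of mean $\rho$. Otherwise put $b=-y\mathbf 1$. Outside this cell, put $y=+1$ and $b=\mathbf 1$.

In the cell, $\mathbb E[b_i\mid y]=0$, so the indicator of the cell is a $0$-mask. Its value is $\alpha/2$. The margin is below $\rho$ with probability $\alpha\rho/(1+\rho)=\eta$. ∎

### G.3 Proof of Corollary 3

Fix a mask $c$. Let $v_{kl}=\Pr(b_{kl}=+1\mid c)$, and predict $+1$ with probability $\max_k\min_lv_{kl}$. Let $u(c,z)$ be the conditional probability that the example is uncovered, and put

$$\Delta(c,z)=\max_{k,l}\big|\Pr(b_{kl}=+1\mid c,z)-v_{kl}\big|.$$

If $z=(k,+1)$, every entry in row $k$ of $v$ is at least $1-u-\Delta$. If $z=(l,-1)$, every entry in column $l$ is at most $u+\Delta$. In both cases the conditional error is at most $u+\Delta$.

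Pinsker's inequality gives $\mathbb E[\Delta^2]\le p^2\kappa/2$. By the Cauchy–Schwarz inequality, the value of the mask is at most

$$\mathbb E[\omega_k u]+\sqrt{\mathbb E[\omega_k^2]\,\mathbb E[\Delta^2]}\le\sum_k\lambda_k\eta_k+p\sqrt{\frac\kappa2\sum_k\frac{\lambda_k^2}{\nu_k}}.\qquad∎$$
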